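\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Exact MMSE Threshold Curves for the Joint Estimation\\
of Gaussian Shift Parameters in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian vector of $d$ parameters shifts several known signals, each received
in its own white Gaussian noise channel. We show that, for all finite--energy
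signals, the derivative of the mutual information with respect to the logarithm
of the bandwidth equals $d$ minus the total normalized minimum mean square error
(MMSE). We use this identity to find the exact wide--band limit of this MMSE,
under regularity conditions on the spectra and at all but at most $d$ values of
the signal--to--noise ratio (SNR). The limit is piecewise linear in the SNR.
Besides the familiar abrupt thresholds it can have continuous ones, which are
produced by $1/f$ spectra. These spectra are also shown to be asymptotically
minimax, among all waveforms of given energies, over a wide range of prior
scales.
\end{abstract}

\section{Introduction}

When a parameter enters a waveform non--linearly, as a delay does, the Fisher
information describes the attainable accuracy only at high signal--to--noise
ratio (SNR). Below a critical SNR, gross errors take over. This {\it threshold
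effect} \cite[Chap.\ 8]{WJ65} is usually studied through lower bounds
\cite{BSEV97},\cite{WW85},\cite{ZZ69}, because the minimum mean square error
(MMSE) itself involves a ratio of random integrals. For many coupled delays, as
in localization and clock synchronization, the standard analyses rest on the
Fisher information \cite{SWW10},\cite{XWSW17} and do not describe the threshold.

Merhav \cite{Merhav10} interpreted the threshold as a phase transition of a
random energy model. He obtained phase diagrams for the delay of a narrow pulse,
alone and together with its amplitude. He then proposed studying more parameters
and several component signals, where several thresholds should appear. Two
questions arise. Is there an exact relation between the free energy and the
error of the parameter estimate? And what is the value of that error, in each
phase, when many parameters interact?

We answer both questions for a standard Gaussian vector $\theta\in\reals^d$ and
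$n$ known signals, received in separate channels, the $j$th of which is shifted
by a linear function $L_j\theta$. Let $m$ be the total MMSE of $\theta$, and let
$I$ be the mutual information, which is the free energy up to an additive
constant. If all bandwidths are multiplied by $\lambda$ at fixed energies, then
\begin{equation}
\label{intro1}
\frac{\dd I}{\dd\ln\lambda}=d-m
\end{equation}
for all waveforms and at every SNR (Theorem \ref{t1}).

Our main result, Theorem \ref{t2}, concerns exponentially large bandwidths.
Under three conditions on the spectra, and except at no more than $d$ values of
the SNR,
\begin{equation}
\label{intro2}
m\ \longrightarrow\ \max_{G\supseteq F}
\Big[d-\dim G-\sum_{j:\,U_j\not\subseteq G}a_j\Big].
\end{equation}
Here $G$ runs over subspaces, $U_j$ is the row space of $L_j$, and $a_j$ is the
SNR of signal $j$ per unit of log--frequency at low frequencies. The {\it
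locked} subspace $F$ solves an explicit finite--dimensional minimization.
Formula (\ref{intro2}) gives the value of the MMSE, not only its exponential
order. For a single rectangular pulse it is a step at the threshold of
\cite{Merhav10}. For a single pulse with a $1/f$ energy spectrum it is
$(1-a)_+$, a continuous transition, although the Ziv--Zakai bound tends to zero
for every $a>0$. Theorem \ref{t3} shows that $1/f$ spectra are asymptotically
optimal when one set of waveforms must serve many prior scales. Theorem
\ref{t4} treats some non--Gaussian priors.

Several ingredients have precedents. Identity (\ref{intro1}) is a relative of de
Bruijn's identity \cite{Stam59}. It differs from the I--MMSE relation
\cite{GSV05}, where the derivative is in the SNR and the error is that of the
signal. Its integrated form resembles the area theorems of coding
\cite{MMRU09}, and the way we use it recalls the MMSE dimension \cite{WV11}. The
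minimization that defines $F$ is of the kind found in generalized random energy
models \cite{BK06},\cite{Derrida85}. The all--or--nothing jump for nearly
orthogonal signals is well known \cite{NZ20},\cite{WJ65}. A $1/f$ spectrum makes
the log--likelihood a log--correlated field \cite{CL01},\cite{Kahane85}, and for
one parameter the value $1-a$ can be anticipated from work on pure noise.
Fyodorov, Le Doussal and Rosso \cite{FLR10} found by replicas that, at high
temperature, the mean position of a particle in such a field and a parabolic
well has a variance linear in the coupling. Chhaibi and Najnudel \cite{CN19}
determined the law of the corresponding random measure on the circle. We know of
no earlier form of (\ref{intro2}) for coupled parameters, and our proof uses
neither of these two results.

Section \ref{bg} describes the model. Section \ref{fe} proves (\ref{intro1}).
Section \ref{joint} proves (\ref{intro2}) and gives examples. Section \ref{ext}
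treats signal design and other priors, and Section \ref{conc} concludes.

\section{Background}
\label{bg}

The observation $Y$ consists of
\begin{equation}
y_j(t)=s_j(t-L_j\theta)+n_j(t),\qquad t\in\reals^{k_j},\quad j=1,\ldots,n.
\end{equation}
Here $s_j\in L^2(\reals^{k_j})$ is real and known, and $L_j$ is a nonzero
$k_j\times d$ matrix with row space $U_j\subseteq\reals^d$. The $n_j$ are
independent white Gaussian noises of spectral density $N_0/2$. A delay has
$k_j=1$, and the displacement of an image has $k_j=2$.

Unless stated otherwise, the prior $\pi$ of $\theta$ is $\mathcal{N}(0,I_d)$. We
write $\mmse(f|\cdot)=\bE|f-\bE[f|\cdot]|^2$, $m=\mmse(\theta|Y)$ and
$I=I(\theta;Y)$. A general prior covariance $\Sigma$ can be absorbed in the
$L_j$, and then $m$ is the trace of $\Sigma^{-1}$ times the error covariance. The
orthogonal projection of $\theta$ on a subspace $F$ is $\theta_F$. We denote by
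$\theta'$ a sample from the posterior, independent of $\theta$ given $Y$.

Define the SNR spectrum, the SNR and the autocorrelation of signal $j$ by
\[
S_j(\omega)=\frac{|\hat s_j(\omega)|^2}{(2\pi)^{k_j}N_0},\qquad
\calE_j=\int S_j\,\dd\omega=\frac{\|s_j\|^2}{N_0},\qquad
K_j(\tau)=2\int\cos(\omega\cdot\tau)S_j(\omega)\,\dd\omega,
\]
and let $\calE=\sum_j\calE_j$. Let $Q$ be the law of pure noise. The
log--likelihood ratio of the value $x$ against $Q$ is
\begin{equation}
\label{H}
H(x)=\sum_j\big[X_j(L_jx)+K_j(L_j(x-\theta))-\calE_j\big],
\end{equation}
where the $X_j$ are independent, centered, stationary Gaussian fields with
covariances $K_j$. Under $Q$ the middle term is absent. Disjoint frequency bands
have independent noises, and each quantity above is the sum of the contributions
of the bands. We mark these contributions by superscripts.

The partition function $Z=\int e^{H}\dd\pi$ is the density of $Y$ with respect
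to $Q$. Since $\bE H(\theta)=\calE$,
\begin{equation}
\label{IZ}
I=\calE-\bE\ln Z=\calE-\bE_Q[Z\ln Z].
\end{equation}
Bounding $I$ by the mean divergence from the law of $Y$ at $\theta=0$, and
computing a Gaussian moment, we get
\begin{equation}
\label{two}
I\le\sum_j\bE[K_j(0)-K_j(L_j\theta)],\qquad
\bE_QZ^2=\iint e^{\sum_jK_j(L_j(x-x'))}\pi(\dd x)\pi(\dd x')\le e^{2\calE}.
\end{equation}
We also use three standard facts.

\begin{itemize}
\item[(F1)] If $S_j'\le S_j$ for all $j$, the observation with spectra $S_j'$
can be simulated from $Y$ by filtering and adding noise. In particular, only the
spectra matter, and we may assume $\hat s_j\ge0$.
\item[(F2)] If $\theta_F$ is revealed, what remains is a model of the same type
on $F^\perp$, whose row spaces are the projections of the $U_j$. Channels with
$U_j\subseteq F$ drop out.
\item[(F3)] Let $v$ be a bounded random element of a separable Hilbert space,
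and let $y$ be $v$ plus unit white noise independent of $(v,A)$. By the I--MMSE
relation \cite{GSV05},\cite{Zakai05}, $I(v;y|A)$ is half the integral, over SNR
factors in $[0,1]$, of the conditional MMSE of $v$. This MMSE is
non--increasing, so
$\frac12\mmse(v|y,A)\le I(v;y|A)\le\frac12\bE\|v\|^2$.
\end{itemize}

\section{The MMSE as a Derivative of the Free Energy}
\label{fe}

Replace each $s_j(t)$ by $\lambda^{k_j/2}s_j(\lambda t)$. This multiplies the
bandwidths by $\lambda$ and preserves the energies. Denote the resulting
quantities by $I(\lambda)$ and $m(\lambda)$. Equivalently, the signals are kept,
the prior becomes $\mathcal{N}(0,\lambda^2I_d)$, and $m(\lambda)$ is the MMSE
divided by $\lambda^2$.

\begin{theorem}
\label{t1}
For all finite--energy signals and all $\lambda>0$,
\begin{equation}
\label{id}
\lambda I'(\lambda)=d-m(\lambda),\qquad\mbox{and}\qquad
\int_0^\infty[d-m(\lambda)]\,\frac{\dd\lambda}{\lambda}=\calE.
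\end{equation}
\end{theorem}

\begin{proof}
Write $g=-\nabla\ln\pi$, so that here $g(x)=x$. With $H$ the field of the
original signals, put
\[
Z(\lambda,z)=\int e^{H(z+\lambda x)}\pi(x)\,\dd x,\qquad
A(\lambda,z)=\int x\,e^{H(z+\lambda x)}\pi(x)\,\dd x.
\]
A change of variables moves $(\lambda,z)$ from $H$ into the kernels, and gives
\[
\lambda\nabla_zZ=\int g(x)e^{H(z+\lambda x)}\pi(x)\,\dd x,\qquad
\lambda\partial_\lambda Z=\int(x\cdot g(x)-d)e^{H(z+\lambda x)}\pi(x)\,\dd x
=\lambda\dv_zA.
\]
Under $Q$, the field $e^H$ is stationary and lognormal. The kernels are $C^1$
functions of $(\lambda,z)$ with values in $L^1(\reals^d)$. Hence $Z$ and $A$ are
$C^1$ with values in every $L^p(Q)$, $p<\infty$. By Jensen's inequality, each
moment of $1/Z$ is bounded. We may therefore differentiate under $\bE_Q$.

By stationarity, $\bE_Q[(1+\ln Z)A]$ does not depend on $z$, so its divergence
vanishes. Using (\ref{IZ}) and setting $z=0$,
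\[
\lambda I'(\lambda)=-\lambda\bE_Q[(1+\ln Z)\dv_zA]
=\bE_Q\Big[Z\,\frac AZ\cdot\frac{\lambda\nabla_zZ}{Z}\Big]
=\bE\big[\bE[\theta|Y]\cdot\bE[g(\theta)|Y]\big].
\]
Since $\bE[\theta\cdot g(\theta)]=d$, this reads
\begin{equation}
\label{gen}
\lambda I'(\lambda)=d-\bE\tr\Cov(\theta,g(\theta)|Y),
\end{equation}
which is the first claim. Now replace $L_j$ by $\lambda L_j$ in (\ref{two}). The
first bound gives $I(\lambda)\to0$ as $\lambda\to0$. As $\lambda\to\infty$, the
Riemann--Lebesgue lemma gives $0\le\bE_Q[Z\ln Z]\le\ln\bE_QZ^2\to0$, so
$I(\lambda)\to\calE$. The second claim follows.
\end{proof}

For one delay, the area under $1-m$, plotted against log--bandwidth, is thus
exactly $E/N_0$ for every pulse of energy $E$. To compare with \cite{Merhav10},
take SNR $CT$ and bandwidth $e^{RT}$. The free energy found there, at the
temperature of the true posterior, is $\psi=\max\{2C,R+C\}$, and
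$I/T\to2C+R-\psi$. So (\ref{id}) is an exact finite--size form of the relation
$m=\partial\psi/\partial R$.

\section{Joint Estimation in the Wide--Band Regime}
\label{joint}

Let $\sigma_k$ be the area of the unit sphere in $\reals^k$, with $\sigma_1=2$.
We call $a/(\sigma_k|\omega|^k)$ the {\it scale--free spectrum} with coefficient
$a$. Its SNR in the band $w\le|\omega|\le W$ is $a\ln(W/w)$. We denote this band
by $[w,W]$.

The signals now depend on a parameter $T\to\infty$, while $d$, $n$ and the $L_j$
are fixed. A quantity is {\it exponentially small} if it is at most $e^{-cT}$
for some $c>0$ and all large $T$. An event holds {\it with overwhelming
probability} (w.o.p.) if its complement has exponentially small probability. For
each $j$, we assume the following.

\begin{itemize}
\item[(A1)] {\it Energy profile.} The image of $T^{-1}S_j(\omega)\dd\omega$
under $\omega\mapsto T^{-1}\ln_+|\omega|$ converges weakly, total mass included,
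to a finite measure $\mu_j$ on $[0,\infty)$.
\item[(A2)] {\it No ambiguities.} For all $0<u<u'$, the supremum over
$|\tau|\ge e^{-uT}$ of
$\big|\int_{|\omega|>e^{u'T}}\cos(\omega\cdot\tau)S_j(\omega)\dd\omega\big|$ is
exponentially small.
\item[(A3)] {\it Low frequencies.} There is $a_j\ge0$ such that
$\sigma_{k_j}|\omega|^{k_j}S_j(\omega)\to a_j$ for almost every $\omega$.
Moreover, for every $\eta>0$ there is $\delta>0$ such that, for large $T$, this
expression is at most $a_j+\eta$ on $|\omega|\le e^{\delta T}$.
\end{itemize}

For $k_j=1$, integration by parts gives (A2) whenever the total variation of
$S_j$ on $[\Omega,\infty)$ is $O(T/\Omega)$ for $\Omega\ge2$. Given (A1), this
covers rectangular pulses and all spectra that are non--increasing on
$\omega\ge1$. For $k_j\ge2$, a scale--free spectrum on any band satisfies (A2),
since the spherical average of $\cos(\omega\cdot\tau)$ is
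$O((|\omega||\tau|)^{-1/2})$. The rectangular pulse of width $e^{-RT}$ and SNR
$CT$ has $\mu=C\delta_R$ and $a=0$. The scale--free spectrum on $[1/T,e^{RT}]$
has $\mu$ equal to $a$ times Lebesgue measure on $[0,R]$.

Think of $r\in[0,\infty)^n$ as the state in which $L_j\theta$ is known to within
$e^{-r_jT}$. For $u\ge0$, let $F_u(r)$ be the sum of the subspaces $U_j$ with
$r_j>u$. Define
\begin{equation}
V(r)=\int_0^\infty\dim F_u(r)\,\dd u,\qquad
N(r)=\sum_j\mu_j((r_j,\infty)),\qquad J=V+N.
\end{equation}
Thus $V$ is the entropy cost of the state and $N$ is the signal energy that it
leaves unexplained. With $\one=(1,\ldots,1)$, we have $V(r)\ge\max_jr_j$ and
$V(r+\delta\one)\le V(r)+d\delta$. Also, $V$ is continuous and $N$ is lower
semicontinuous. So $J$ attains its minimum $J^*$ on a nonempty compact set
$\calM$. Put
\begin{equation}
F_-=\bigcap_{r\in\calM}F_0(r),\qquad F_+=\sum_{r\in\calM}F_0(r),\qquad
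\Phi(F)=\max_{G\supseteq F}\Big[d-\dim G-\sum_{j:\,U_j\not\subseteq G}a_j\Big],
\end{equation}
where $G$ runs over subspaces of $\reals^d$.

\begin{theorem}
\label{t2}
Let $\theta\sim\mathcal{N}(0,I_d)$ and assume (A1)--(A3). Then
\begin{equation}
\label{main}
\Phi(F_+)\le\liminf_{T\to\infty}m\le\limsup_{T\to\infty}m\le\Phi(F_-).
\end{equation}
Multiply all spectra, and hence all $\mu_j$ and $a_j$, by an SNR factor
$\gamma>0$. For all but at most $d$ values of $\gamma$, we have $F_-=F_+=:F$ and
therefore $m\to\Phi(F)$. This limit is a piecewise linear function of $\gamma$
with at most $d$ jumps.
\end{theorem}

The subspace $F$ is easy to find when the bandwidth is common. Suppose that each
$\mu_j$ has mass $C_j$, is carried by $[0,R]$, and satisfies
$\mu_j([0,u])\le C_ju/R$, as in the two examples above. Then
\begin{equation}
\label{common}
J^*=\min_G\Gamma(G),\qquad
\Gamma(G)=R\dim G+\sum_{j:\,U_j\not\subseteq G}C_j.
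\end{equation}
Indeed, $\mu_j((r_j,\infty))\ge C_j(R-r_j)_+/R$, and $U_j\not\subseteq F_u(r)$
implies $r_j\le u$. Hence $J(r)\ge R^{-1}\int_0^R\Gamma(F_u(r))\dd u$.
Conversely, the choice $r_j=R\cdot1\{U_j\subseteq G\}$ gives
$J(r)\le\Gamma(G)$. If $\Gamma$ has a unique minimizer, the first inequality
also shows that both $F_-$ and $F_+$ equal it.

The proof of Theorem \ref{t2} has three parts. Lemma \ref{lock} finds the free
energy and the depth to which each shift is resolved. Lemma \ref{free} solves
the scale--free model. Lemma \ref{reduce} reduces the general model to a
scale--free one.

\subsection*{The free energy}

Let $\rho_j(z)=T^{-1}\ln_+(1/|L_jz|)$ and $\rho=(\rho_1,\ldots,\rho_n)$.
Distances between such vectors are taken in the maximum norm.

\begin{lemma}
\label{lock}
Assume (A1) and (A2), and let $\pi$ be any prior with a bounded density and
sub--Gaussian tails. Then $I/T\to J^*$. For every $\eta>0$, the vector
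$\rho(\theta'-\theta)$ lies within $\eta$ of $\calM$ w.o.p.
\end{lemma}

\begin{proof}
{\it Step 1: geometry.} Fix $r$. The subspaces $F_u(r)$ decrease with $u$. So
there are an orthonormal basis $b_1,\ldots,b_d$ and numbers $u_i\ge0$ such that
$F_u(r)$ is spanned by $\{b_i:u_i>u\}$. Then $\sum_iu_i=V(r)$. If $u_i>0$, the
vector $b_i$ belongs to the sum of the $U_j$ with $r_j\ge u_i$. Therefore,
uniformly in $\theta$,
\begin{equation}
\label{vol}
\pi\{x:\ |L_j(x-\theta)|\le e^{-r_jT}\mbox{ whenever }r_j>0\}=O(e^{-V(r)T}).
\end{equation}
Conversely, $U_j$ lies in the span of $\{b_i:u_i\ge r_j\}$. So on a box with
sides $e^{-(u_i+2\delta)T}$ along the $b_i$, the vector $L_jx$ varies by
$O(e^{-(r_j+2\delta)T})$.

{\it Step 2: a lower bound on $Z$.} Take $r\in\calM$ and $\delta>0$, and tile
$\reals^d$ by such boxes. Let $B$ be the box containing $\theta$, and $x_B$ its
center. Only $O(T^de^{(V(r)+2d\delta)T})$ boxes meet the ball of radius $T$.
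Hence $\pi(B)\ge e^{-(V(r)+(2d+1)\delta)T}$ w.o.p.

Call $|\omega|\le e^{(r_j+\delta)T}$ the low band of channel $j$. Let $P_B$ be
the law of $Y$ given $\theta\in B$, and define the probability measure $Q_B$ by
$\dd Q_B=e^{H^\lo(x_B)}\dd Q$. Since $Z\ge\pi(B)\,\dd P_B/\dd Q$,
\[
\ln Z\ge\ln\pi(B)+\ln\frac{\dd P_B}{\dd Q_B}+H^\lo(x_B).
\]
The middle term is below $-\delta T$ with probability at most $e^{-\delta T}$.
Given $\theta$, the last term is Gaussian with variance $O(T)$. Its mean is
$\calE^\lo-o(1)$, because $\omega\cdot L_j(x_B-\theta)=O(e^{-\delta T})$ in the
low band. So it exceeds $\calE^\lo-\delta T$ w.o.p. By (A1),
$\calE-\calE^\lo\le(N(r)+\delta)T$ for large $T$. Altogether,
\begin{equation}
\label{low}
\ln Z\ge\calE-[J^*+(2d+4)\delta]T\quad\mbox{w.o.p.}
\end{equation}

{\it Step 3: upper bounds.} Let $M\ge J^*+1$ be a multiple of $\delta$. For each
$r\in\{0,\delta,\ldots,M\}^n$, put
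\[
D_r=\{x:\ \min\{\rho_j(x-\theta),M\}\in[r_j,r_j+\delta)\mbox{ for all }j\},
\qquad Z_r=\int_{D_r}e^H\dd\pi.
\]
These finitely many sets partition $\reals^d$. Redefine the low band of channel
$j$ as $|\omega|\le e^{(r_j+2\delta)T}$ if $r_j<M$, and as the whole spectrum if
$r_j=M$. The high band is its complement. By (A2),
$K_j^\hi(L_j(x-\theta))=o(1)$ uniformly on $D_r$. Let
\[
\kappa_j(x)=\frac{K_j^\lo(L_j(x-\theta))}{2\calE_j^\lo}\in[-1,1],\qquad
\tilde H(x)=H(x)-\sum_j\kappa_j(x)X_j^\lo(L_j\theta),
\]
with $0/0=0$. The variable $X_j^\lo(L_jx)-\kappa_jX_j^\lo(L_j\theta)$ has
variance $2(1-\kappa_j^2)\calE_j^\lo$. So (\ref{H}) gives, for $x\in D_r$,
\[
\ln\bE[e^{\tilde H(x)}|\theta]
=\sum_j\big[(2\kappa_j-\kappa_j^2)\calE_j^\lo+K_j^\hi(L_j(x-\theta))\big]
\le\calE^\lo+o(1).
\]
Also, $\sup_x|H-\tilde H|\le\sum_j|X_j^\lo(L_j\theta)|\le\delta T$ w.o.p. By
(\ref{vol}) and Markov's inequality,
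$\ln Z_r\le\calE^\lo-V(r)T+3\delta T$ w.o.p. If all $r_j<M$, then (A1) gives
$\calE-\calE^\lo\ge(N(r+2\delta\one)-\delta)T$ for large $T$. Otherwise
$V(r)\ge M$. Thus, w.o.p.,
\begin{equation}
\label{up}
\frac{\calE-\ln Z_r}{T}+(2d+4)\delta\ge
\begin{cases}
J(r+2\delta\one)&\mbox{if all }r_j<M,\\
J^*+1&\mbox{otherwise.}
\end{cases}
\end{equation}

{\it Step 4: conclusion.} By (\ref{low}) and (\ref{up}),
$(\calE-\ln Z)/T\to J^*$ in probability. The sequence is uniformly integrable,
since $\Pr\{\ln Z<-t\}\le e^{-t}$ and, by (\ref{two}),
$\Pr\{\ln Z>t\}\le e^{2\calE-t}$. Hence $I/T\to J^*$.

By lower semicontinuity and the growth of $V$, there is $\epsilon\in(0,1)$ such
that $J\ge J^*+\epsilon$ at distance $\eta/2$ or more from $\calM$. Choose
$\delta$ with $2\delta<\eta/2$ and $(4d+8)\delta<\epsilon$. Suppose that
$x\in D_r$ and that $\rho(x-\theta)$ is farther than $\eta$ from $\calM$. Then
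either some $r_j=M$, or $r+2\delta\one$ is at least $\eta/2$ away from $\calM$.
For each such $r$, (\ref{low}) and (\ref{up}) show that the posterior mass
$Z_r/Z$ is exponentially small w.o.p.
\end{proof}

\subsection*{Scale--free signals}

Let $\calF(F,a)$ be the $\sigma$--field generated by $\theta_F$ and by
scale--free observations with coefficients $a=(a_1,\ldots,a_n)$ on all bands
$[w,W]$, $0<w<W<\infty$. By martingale convergence, the MMSE given $\calF(F,a)$
is the limit of the MMSE given $\theta_F$ and the band $[w,W]$, as $w\to0$ and
$W\to\infty$.

\begin{lemma}
\label{free}
For $\theta\sim\mathcal{N}(0,I_d)$, every subspace $F$ and all $a_j\ge0$,
$\mmse(\theta|\calF(F,a))=\Phi(F)$.
\end{lemma}

\begin{proof}
First let $F=\{0\}$. Write $I[w,W]$ and $m[w,W]$ for the quantities of the band
$[w,W]$, and $m_\infty$ for the limiting MMSE. Dilation by $\lambda$ moves this
band to $[\lambda w,\lambda W]$ and leaves the coefficients unchanged.
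Integrating (\ref{id}) over $\lambda=e^{-uT}$, $0\le u\le1$, gives
\begin{equation}
\label{slide}
\frac{I[1,e^T]-I[e^{-T},1]}{T}
=\int_0^1\big(d-m[e^{-uT},e^{(1-u)T}]\big)\,\dd u.
\end{equation}
The right side tends to $d-m_\infty$ by bounded convergence. By (\ref{two}),
$I[e^{-T},1]\le\sum_ja_j\bE|L_j\theta|^2$, which is bounded. The band $[1,e^T]$
satisfies (A1) and (A2), and (\ref{common}) applies with $R=1$ and $C_j=a_j$. By
Lemma \ref{lock}, the left side of (\ref{slide}) tends to
$\min_G\Gamma(G)=d-\Phi(\{0\})$. Thus $m_\infty=\Phi(\{0\})$.

For general $F$, apply this to the model on $F^\perp$ given by (F2). Subspaces
$G'\subseteq F^\perp$ correspond to subspaces $G=F\oplus G'$ containing $F$. The
projection of $U_j$ lies in $G'$ exactly when $U_j\subseteq G$.
\end{proof}

\subsection*{Reduction to scale--free signals}

\begin{lemma}
\label{reduce}
Assume (A1)--(A3), and let $\pi$ be as in Lemma \ref{lock}. For every
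square--integrable vector function $f=f(\theta)$ and every $\eta>0$,
\[
\mmse(f|\calF(F_+,a+\eta\one))\le\liminf_{T\to\infty}\mmse(f|Y)
\le\limsup_{T\to\infty}\mmse(f|Y)\le\mmse(f|\calF(F_-,a)).
\]
\end{lemma}

\begin{proof}
{\it Upper bound.} Let $F=F_-$. There is $u>0$ such that
$F_{2u}(r)\supseteq F$ for all $r\in\calM$. Indeed, each point of $\calM$ has a
neighborhood on which this holds for some $u$, and $\calM$ is compact. By Lemma
\ref{lock}, w.o.p.\ the subspaces $U_j$ with $|L_j(\theta'-\theta)|<e^{-uT}$
have a sum that contains $F$. So $\theta_F'-\theta_F\to0$ in probability. The
convergence also holds in $L^2$, because $\theta$ and $\theta'$ both have law
$\pi$. Hence $\hat\theta_F=\bE[\theta_F|Y]$ tends to $\theta_F$ in $L^2$.

Fix $\epsilon>0$. By martingale convergence and approximation in $L^2$, there is
an estimator $h(\theta_F,\xi)$ of $f$ with risk at most
$\mmse(f|\calF(F,a))+\epsilon$. Here $h$ is bounded and continuous, and $\xi$
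consists of finitely many orthonormal coefficients of the scale--free
observations in a fixed band $[w,W]$. Let $\xi_T$ be the same coefficients of
$Y$. By (A3) and the convention $\hat s_j\ge0$, the parts of the signals in this
band converge in $L^2$ to the scale--free ones. If we use the same $\theta$ and
the same noise throughout, then $\xi_T\to\xi$. So the risk of
$h(\hat\theta_F,\xi_T)$, which is a function of $Y$, tends to that of
$h(\theta_F,\xi)$.

{\it Lower bound.} Let $F=F_+$. Call channel $j$ {\it unlocked} if
$U_j\not\subseteq F$. For such $j$ we have $r_j=0$ throughout $\calM$. Choose
$\delta$ so that the bound in (A3) holds for all $j$ on
$|\omega|\le e^{2\delta T}$. Let $Y^\hi$ be the part of the unlocked channels in
$|\omega|>e^{2\delta T}$, and let $Y^\lo$ be the rest of $Y$. We first show that
$Y^\hi$ can be discarded.

After scaling, $Y^\hi$ is a signal $v(\theta)$ plus unit white noise, with
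\[
\langle v(x),v(x')\rangle=\sum_{j\ \mathrm{unlocked}}K_j^\hi(L_j(x-x')),
\qquad\|v(x)\|^2\le2\calE.
\]
By Lemma \ref{lock}, w.o.p.\ $|L_j(\theta'-\theta)|\ge e^{-\delta T}$ for all
unlocked $j$. By (A2) and $\calE=O(T)$, the quantity
$q=\bE|\langle v(\theta),v(\theta')\rangle|$ is exponentially small.

Let $B$ be a function of $\theta$ that takes $\ell<\infty$ values and satisfies
$\bE|f-B|^2\le\epsilon^2$. It does not depend on $T$. By the chain rule and (F3),
\begin{align*}
I(B;Y^\hi|Y^\lo)&=I(\theta;Y^\hi|Y^\lo)-I(\theta;Y^\hi|Y^\lo,B)\\
&\le\tfrac12\bE\|v\|^2-\tfrac12\mmse(v|Y,B)
=\tfrac12\bE\big\|\bE[v|Y,B]\big\|^2
=\frac12\sum_b\bE\frac{\|v_b\|^2}{p_b},
\end{align*}
where $p_b=\Pr\{B=b|Y\}$ and $v_b=\bE[v\,1\{B=b\}|Y]$. Now
\[
\|v_b\|\le p_b\sqrt{2\calE}\qquad\mbox{and}\qquad
\|v_b\|^2\le\bE\big[|\langle v(\theta),v(\theta')\rangle|\,\big|\,Y\big].
\]
Using each bound for one factor $\|v_b\|$, we get
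$I(B;Y^\hi|Y^\lo)\le\ell\sqrt{2\calE q}\to0$. By Pinsker's inequality,
$\bE[B|Y]-\bE[B|Y^\lo]\to0$ in $L^2$. The map
$\bE[\cdot|Y]-\bE[\cdot|Y^\lo]$ is a contraction in $L^2$, and $\epsilon$ is
arbitrary. So the same holds for $f$, that is,
\[
\mmse(f|Y)=\mmse(f|Y^\lo)-o(1).
\]

Finally, reveal $\theta_F$, which can only reduce the error. Only the unlocked
channels then matter. Their spectra in $Y^\lo$ lie below the scale--free spectra
with coefficients $a_j+\eta$. Apply (F1) on the band $[w,e^{2\delta T}]$ and let
$w\to0$ at fixed $T$. This gives
$\mmse(f|Y^\lo,\theta_F)\ge\mmse(f|\calF(F,a+\eta\one))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Apply Lemmas \ref{free} and \ref{reduce} with $f=\theta$ and let $\eta\to0$.
Since $\Phi$ is continuous in $a$, this gives (\ref{main}).

Next let $\gamma<\gamma'$, and let $r$ and $r'$ minimize $V+\gamma N$ and
$V+\gamma'N$, respectively. Write $\vee$ and $\wedge$ for the coordinatewise
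maximum and minimum. We have $F_u(r\vee r')=F_u(r)+F_u(r')$ and
$F_u(r\wedge r')\subseteq F_u(r)\cap F_u(r')$. Put
$\Delta=N(r\wedge r')-N(r)=N(r')-N(r\vee r')\ge0$. The optimality of $r'$, the
dimension formula and the optimality of $r$ give, in this order,
\[
\gamma'\Delta\le V(r\vee r')-V(r')\le V(r)-V(r\wedge r')\le\gamma\Delta.
\]
Hence $\Delta=0$ and $V(r\vee r')=V(r')$. So $F_u(r)\subseteq F_u(r')$ for
almost every $u$, and small $u$ gives $F_0(r)\subseteq F_0(r')$. Thus
\[
F_-(\gamma)\subseteq F_+(\gamma)\subseteq F_-(\gamma').
\]
The dimension along this chain can increase at most $d$ times. So $F_-\ne F_+$
for at most $d$ values of $\gamma$, and $F$ changes at most $d$ times. While $F$
is constant, $\Phi(F)$ is a maximum of finitely many affine functions of
$\gamma$.
\end{proof}

\subsection*{Discussion}

If all $a_j=0$ and $F_-=F_+=F$, then $\theta_F$ is recovered and
$m\to d-\dim F$. The error covariance is at most $I_d$, so it converges to the
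projection on $F^\perp$. The threshold curve is then a staircase. The following
examples, computed from (\ref{common}) and Lemma \ref{free}, show what
low--frequency energy adds.

{\it One delay.} Take SNR $CT+o(T)$ and bandwidth $e^{RT}$. Put a fraction $p$
of the energy in a $1/f$ spectrum on $[1/T,e^{RT}]$, and the rest in a flat
spectrum. Then
\[
m\to\begin{cases}1-pC/R,&C<R,\\0,&C>R.\end{cases}
\]
The threshold is $C=R$ for every $p$, but the jump has size $1-p$. At $p=1$ the
transition is continuous. For every $p$, we have $K(0)-K(\tau)\to\infty$ at each
$\tau\ne0$, so any two delays can be told apart with vanishing error
probability. The Ziv--Zakai bound integrates these binary error probabilities
against a fixed integrable weight. It therefore tends to zero on both sides of
the threshold.

{\it Image registration.} Take $n=1$, $k_1=d=2$ and $L_1=I_2$. The scale--free
spectrum is proportional to $|\omega|^{-2}$, the usual model of natural images
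\cite{Field87}. The limiting total MMSE is $(2-a)_+$.

{\it Clock synchronization.} Let $\theta_i$ be the clock offset at vertex $i$ of
a graph. On each edge $\{i,i'\}$, a $1/f$ pulse with coefficient $a$ is delayed
by $\theta_i-\theta_{i'}$. Then
\[
m\to\max_{\mathcal P}\big[\#\{\mbox{blocks of }\mathcal P\}
-a\cdot\#\{\mbox{edges between different blocks}\}\big],
\]
where $\mathcal P$ runs over the partitions of the vertices. A triangle with a
pendant edge gives $\max\{4-4a,\,2-a,\,1\}$, with thresholds at $a=2/3$ and
$a=1$. Rectangular pulses of the same energy and bandwidth have the same
thresholds and give the staircase $4,2,1$.

{\it Mixed signals.} Let $\theta_1$ delay a rectangular pulse with SNR $cRT$.
Let $\theta_1+\theta_2$ and $\theta_1-\theta_2$ delay $1/f$ pulses with
coefficient $a$. If all bandwidths are $e^{RT}$, then
\[
m\to\begin{cases}
2-2a,&c<1\mbox{ and }c+2a<2,\\
1-2a,&c>1\mbox{ and }a<1/2,\\
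0,&a>1/2\mbox{ and }c+2a>2.
\end{cases}
\]
Two lines of abrupt transitions and one line of continuous transitions meet at
$(c,a)=(1,1/2)$. At $c=a=3/4$, each signal is below its own threshold, yet both
parameters are recovered.

\section{Signal Design and Other Priors}
\label{ext}

Suppose that one set of waveforms must serve every prior standard deviation
$\lambda\in[1,e^T]$, where $\lambda$ is known to the receiver. The next result
needs none of (A1)--(A3).

\begin{theorem}
\label{t3}
Fix $a_j\ge0$. For every $T>0$ and all signals with $\calE_j\le a_jT$,
\[
\sup_{1\le\lambda\le e^T}m(\lambda)\ge\Phi(\{0\}).
\]
Band--limited scale--free signals that satisfy these constraints attain the
bound as $T\to\infty$.
\end{theorem}

\begin{proof}
Let $m_G(\lambda)\le m(\lambda)$ be the error when $\theta_G$ is revealed. By
(F2) and Theorem \ref{t1}, the non--negative function $d-\dim G-m_G$ has
integral $\sum_{j:\,U_j\not\subseteq G}\calE_j$ against $\dd\lambda/\lambda$.
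Its infimum over $[1,e^T]$ is therefore at most
$\sum_{j:\,U_j\not\subseteq G}a_j$. Maximizing over $G$ gives the bound.

For attainment, use the band $[e^{-T}/T,T]$ with coefficients
$a_jT/(T+2\ln T)$. After dilation by any $\lambda\in[1,e^T]$, this band contains
$[1/T,T]$. The claim follows from (F1), Lemma \ref{free} and the continuity of
$\Phi$ in $a$.
\end{proof}

Formula (\ref{intro2}) also holds for some other priors, if the loss is matched
to the prior.

\begin{theorem}
\label{t4}
Let $\pi=e^{-\varphi}$, where $\varphi$ is $C^2$ and the eigenvalues of its
Hessian lie in $[c_1,c_2]\subset(0,\infty)$. Put $g=\nabla\varphi$. Assume
(A1)--(A3) and $F_-=F_+=F$. Then
\[
\tfrac12\bE\big[(\theta-\theta')\cdot(g(\theta)-g(\theta'))\big]\to\Phi(F).
\]
Moreover, $\mmse(\theta|Y)$ has a limit, which lies in
$[\Phi(F)/c_2,\Phi(F)/c_1]$.
\end{theorem}

\begin{proof}
The left side equals $\bE\tr\Cov(\theta,g(\theta)|Y)$. Since $\pi$ has Gaussian
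decay and $g$ grows at most linearly, the derivation of (\ref{gen}) applies. So
(\ref{slide}) holds with this covariance in place of $m$. The integrand is
bounded, and it converges by martingale convergence. The conditional prior given
$\theta_F$ satisfies the same Hessian bounds, and its score is the projection of
$g$ on $F^\perp$. The proof of Lemma \ref{free} therefore gives
\begin{equation}
\label{cov}
\bE\tr\Cov(\theta,g(\theta)|\calF(F,a))=\Phi(F).
\end{equation}

We next close the gap in Lemma \ref{reduce}. Realize the scale--free
observations for all $\eta\ge0$ on one space, with those of smaller $\eta$ being
degraded versions of those of larger $\eta$. Let $\calF_\eta$ be generated by
all $\calF(F,a+\eta'\one)$ with $\eta'\le\eta$, and put
$\calF_{0+}=\bigcap_{\eta>0}\calF_\eta$. Let $\bE_z$ denote expectation under
the prior $\mathcal{N}(z,I_d)$. Lemma \ref{free} holds for this prior by
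translation. By reverse martingale convergence and the continuity of $\Phi$, the
MMSE given $\calF_{0+}$ equals the MMSE given $\calF_0$. Hence
$\bE_z[\theta|\calF_{0+}]=\bE_z[\theta|\calF_0]$ almost surely.

By Bayes' rule,
$\bE_z[\theta|\,\cdot\,]=\nabla_z\ln\bE_0[e^{z\cdot\theta}|\,\cdot\,]$. Taking
rational $z$ and using continuity, we see that the two conditional laws of
$\theta$ under $\mathcal{N}(0,I_d)$ have the same Laplace transform. So they
coincide, and by Bayes' rule they also coincide under $\pi$. Letting $\eta\to0$
in Lemma \ref{reduce} now gives $\mmse(f|Y)\to\mmse(f|\calF(F,a))$ for every
square--integrable $f$.

Apply this to $\theta$, $g(\theta)$ and $\theta+g(\theta)$. Polarization and
(\ref{cov}) give the first claim. The second follows from
$c_1|x-x'|^2\le(x-x')\cdot(g(x)-g(x'))\le c_2|x-x'|^2$ and
$\mmse(\theta|Y)=\frac12\bE|\theta-\theta'|^2$.
\end{proof}

\section{Summary and Conclusion}
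\label{conc}

For Gaussian shift parameters, the analogy between thresholds and phase
transitions rests on an identity: the normalized MMSE is determined by the
derivative of the free energy in the log--bandwidth. Under (A1)--(A3), we used
it to find the limiting threshold curve for any number of linearly coupled
shifts. The energy profile on the exponential frequency scale decides which
subspace is locked. The low--frequency coefficients then decide how much error
remains outside that subspace.

When some $a_j>0$, our formula gives the trace of the error covariance and not
its individual entries. We have also not treated the error of the maximum
likelihood estimator, unknown amplitudes, signals that overlap in one channel,
or the carrier ambiguities that (A2) excludes.

\end{document}
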